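# A lower bound on the size of exact cutting plane models for $p$-dispersion-sum problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane method of Spiers, Bui and Loxton for the $p$-dispersion-sum problem rests on a linear model that reproduces the objective at every feasible point, using one tangent cut per point. We ask how far other cuts can shrink this model. Let the distances be the $r$th powers, $0<r<2$, of the Euclidean distances between $n$ distinct locations in $\mathbb R^s$, and let $m=\min\{p,n-p\}$. We prove that, once $m/s$ exceeds an absolute constant, every such model of *every* instance has $\exp(\Omega(m\log(s+1)/s))$ cuts. Instances with $n=s(s+1)/2$ show that the order of this exponent is best possible. For fixed $s$ and $p/n$ bounded away from $0$ and $1$, it follows that the smallest linearization with $k$ continuous auxiliary variables has $k2^{\Theta(n/k)}$ inequalities, for all $k$ up to a constant fraction of $n$. The proof has two parts. First, no change to its diagonal brings the rank of the distance matrix below $n/(s+1)-1$. Second, a nonnegative quadratic on the binary cube vanishes on a fraction of points that is exponentially small in its off-diagonal rank.

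**Keywords** Combinatorial optimization · $p$-dispersion problem · cutting planes · linearization · distance matrices

**Mathematics Subject Classification** 90C09 · 90C20 · 90B80 · 15A03

## 1 Introduction

Diversity maximization asks for a few members of a large collection that are as far apart as possible. Its best-known version, which goes back to Kuby (1987), scores a selection by the sum of its pairwise distances (see Martí et al. (2022) for a survey). Many exact methods for this version replace the quadratic objective by a system of linear inequalities. This paper studies how large such a system must be.

Let $v_1,\dots,v_n\in\mathbb R^s$ be distinct locations, and let $Q=[q_{ij}]$ with $q_{ij}=\|v_i-v_j\|^r$. Unless stated otherwise, we assume that $0<r<2$, which includes the ordinary distance $r=1$. For $1\le p\le n-1$, the $p$-dispersion-sum problem is

$$
\max\ f(x)=\tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad x\in K:=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^n x_i=p\Big\}. \tag{PDSP}
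$$

We write $m=\min\{p,n-p\}$ throughout.

Kuo et al. (1993) gave two linear formulations of (PDSP). One follows Glover and Woolsey (1974) and has a variable for each pair of locations. The other follows Glover (1975) and needs only $O(n)$ variables and inequalities. In symmetric form, with $U_i=\sum_jq_{ij}$, it reads

$$
\max\ \tfrac12\sum_{i=1}^n w_i\quad\text{s.t.}\quad w_i\le (Qx)_i,\quad w_i\le U_ix_i\quad(1\le i\le n),\quad x\in K. \tag{1}
$$

Spiers et al. (2022) showed that tangent planes give a formulation with a single auxiliary variable. They used the concavity of $f$ on the affine hull of $K$, a property that Cevallos et al. (2016) had exploited for approximation. With $h(x,y)=f(y)+\langle Qy,x-y\rangle$, their model is

$$
\max\ \theta\quad\text{s.t.}\quad \theta\le h(x,y)\quad(y\in K),\quad x\in K. \tag{2}
$$

It is *exact*, in the sense that the minimum of its cuts equals $f$ at every point of $K$. By generating its $\binom np$ cuts on demand, they solved planar instances with two thousand locations. To cope with more coordinates, Spiers et al. (2025) later split the objective into components that are approximated separately.

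Tangent planes are only one choice of cuts. One may first perturb the diagonal of $Q$, or design inequalities for the geometry at hand. Could a better choice give a small exact model, at least for favourable locations? We show that in fixed dimension, with $m$ proportional to $n$, it cannot. For every set of distinct locations, the least number $N$ of linear cuts in an exact model satisfies

$$
N\ \ge\ \frac{1}{2\sqrt m}\,(s+1)^{\frac1{10}\left\lfloor \frac{2m}{3s+3}\right\rfloor}. \tag{3}
$$

We also construct instances with $n=s(s+1)/2$ and $N\le(s+1)^{2n/s}$ for all $p$. Taking $p=\lfloor n/2\rfloor$ shows that the exponent in (3) can be improved by at most a constant factor.

The bound determines the trade-off between formulations (1) and (2). Fix $s$ and keep $p/n$ away from $0$ and $1$. Then, on every instance, a linearization with $k$ continuous auxiliary variables and polynomially many inequalities exists if and only if $k=\Omega(n/\log n)$. These results concern complete models. An algorithm that generates cuts on demand may stop long before its model is exact.

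The closest earlier lower bounds concern particular, highly symmetric examples. Jeroslow (1975) and Kaibel and Weltge (2015) proved that sets such as the even binary vectors and the travelling salesman tours need exponentially many inequalities in their natural variables. Hijazi et al. (2014) gave a ball on which outer approximation needs $2^n$ cuts. Each of these arguments exhibits many points, no two of which can be served by the same inequality. Walter (2023) studies a different measure, the number of binary auxiliary variables in a linearization. We know of no earlier exponential bound that holds for all Euclidean instances.

Our proof shows that any one valid cut is tight on very few points. It uses two results that appear to be new. The first strengthens, in one direction, Schoenberg's (1937) theorem that $Q$ is nonsingular: the rank remains at least $n/(s+1)-1$ whatever is written on the diagonal. The second bounds the number of binary zeros of a nonnegative quadratic. Without the sign condition this is the quadratic Littlewood–Offord problem (Costello et al., 2006; Kwan & Sauermann, 2023), where the fraction of zeros can be of order $n^{-1/2}$ even at full rank. With the sign condition, the fraction is exponentially small in the off-diagonal rank.

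Section 2 proves these two results (Proposition 1 and Theorem 1), the lower bound (Theorem 2) and the trade-off (Theorem 3). Section 3 constructs the matching instances and examines the tangent cuts on them. Section 4 lists some remaining questions.

## 2 Lower Bound Methodology

A cut $\theta\le c(x)$ is *valid* if $c\ge f$ on $K$, and it is *tight* at $x\in K$ if $c(x)=f(x)$. An *exact cutting plane model* is a finite family of affine functions whose minimum equals $f$ on $K$. Its cuts are all valid, and every feasible point is tight for at least one of them. We denote by $N$ the least size of such a family. The coefficients may be arbitrary real numbers, and may depend on the instance in any way.

A sufficiently large linear term makes any chosen point of $K$ optimal. Hence a model is exact precisely when it gives the correct optimal value after every addition of linear costs to the objective.

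We begin with the geometry. The following fact is due to Micchelli (1986), and we recall its short proof.

**Lemma 1.** *Let $d\in\mathbb R^n$ be nonzero, with $\sum_i d_i=0$ and $\sum_i d_iv_i=0$. Then $\sum_{i,j}d_id_j\|v_i-v_j\|^{r+2}>0$.*

*Proof.* Put $\nu=1+r/2\in(1,2)$. A change of variable gives a constant $C>0$ such that

$$
z^\nu=C\int_0^\infty\big(e^{-\tau z}-1+\tau z\big)\tau^{-1-\nu}\,d\tau\qquad(z\ge0).
$$

Substitute $z=\|v_i-v_j\|^2$, multiply by $d_id_j$, and sum over $i$ and $j$. The terms $-1$ and $\tau z$ contribute zero, by the assumptions on $d$. The remaining sum $\sum_{i,j}d_id_je^{-\tau\|v_i-v_j\|^2}$ is positive for every $\tau>0$, because the Gaussian kernel matrix of distinct points is positive definite. ∎

Write $\mathbf 1$ for the all-ones vector. Adding a diagonal matrix or a multiple of $\mathbf 1\mathbf 1^\top$ to $Q$ changes $f$ on $K$ only by an affine function. The next result shows that such changes cannot produce a matrix of low rank. The idea is to multiply entrywise by the squared distances, which erases the diagonal and raises the exponent from $r$ to $r+2$.

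**Proposition 1.** *Let $\mu\in\mathbb R$, and let $B$ be a real $n\times n$ matrix with $B_{ij}=q_{ij}-\mu$ for all $i\ne j$. Then*

$$
n\le(s+1)(\operatorname{rank}B+1).
$$

*Proof.* Let $V$ be the span of $\mathbf 1$ and the columns of $B$, so that $\dim V\le\operatorname{rank}B+1$. The matrix $C=B+\mu\mathbf 1\mathbf 1^\top$ is symmetric and has its columns in $V$. It therefore annihilates $V^\perp$.

For $d\in\mathbb R^n$ and $1\le l\le s$, let $d^l$ be the vector with entries $d_iv_{il}$, where $v_{il}$ is the $l$th coordinate of $v_i$. Requiring $d,d^1,\dots,d^s\in V^\perp$ imposes $(s+1)\dim V$ homogeneous linear equations on $d$. If $n>(s+1)\dim V$, they have a solution $d\neq0$. Since $\mathbf 1\in V$, this solution satisfies the assumptions of Lemma 1. However, $C$ agrees with $Q$ off the diagonal, and so

$$
\begin{aligned}
\sum_{i,j}d_id_j\|v_i-v_j\|^{r+2}
&=\sum_{i,j}d_id_jC_{ij}\big(\|v_i\|^2+\|v_j\|^2-2\langle v_i,v_j\rangle\big)\\
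&=2\sum_i d_i\|v_i\|^2(Cd)_i-2\sum_{l=1}^s\langle Cd^l,d^l\rangle=0.
\end{aligned}
$$

This contradicts Lemma 1. ∎

Equality holds for the vertices of a regular simplex, with $B=0$.

Let $G$ be a symmetric matrix, and write $G_{IJ}$ for its submatrix with rows $I$ and columns $J$. A *block of order $R$* is a pair $(I,J)$ of disjoint index sets of size $R$ such that $G_{IJ}$ is nonsingular. Several blocks are *disjoint* if all their index sets are pairwise disjoint. The largest order of a block is the *off-diagonal rank* of $G$. Since Proposition 1 applies to every subset of the locations, a standard Schur complement argument yields many disjoint blocks.

**Lemma 2.** *Let $G=H-Q+\mu\mathbf 1\mathbf 1^\top$, where $\mu\in\mathbb R$ and $H$ is symmetric of rank at most $\rho$. Let $b,R\ge1$ be integers, and let $T\subset\{1,\dots,n\}$ satisfy*

$$
|T|\ge(s+1+2b)R+(s+1)\rho.
$$

*Then $G$ has $b$ disjoint blocks of order $R$ with all indices in $T$.*

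*Proof.* It suffices to treat $b=1$, since we can then remove the $2R$ indices of one block and use induction.

Choose a block $(I,J)$ in $T$ of the largest order $R_0\ge0$, and put $Z=T\setminus(I\cup J)$. For distinct $i,j\in Z$, the submatrix with rows $I\cup\{i\}$ and columns $J\cup\{j\}$ is singular. Its Schur complement is therefore zero, that is,

$$
G_{ij}=G_{iJ}\,G_{IJ}^{-1}\,G_{Ij}.
$$

Thus $E=G_{ZJ}G_{IJ}^{-1}G_{IZ}$ has rank at most $R_0$ and agrees with $G_{ZZ}$ off the diagonal. (When $R_0=0$, take $E=0$.)

The matrix $H_{ZZ}-E$ has rank at most $R_0+\rho$ and off-diagonal entries $q_{ij}-\mu$. Proposition 1, applied to the locations in $Z$, gives $|T|-2R_0\le(s+1)(R_0+\rho+1)$. Hence

$$
(s+3)R\le|T|-(s+1)\rho<(s+3)(R_0+1),
$$

and so $R_0\ge R$. Any nonsingular $R\times R$ submatrix of $G_{IJ}$ gives the required block. ∎

We now turn to counting. We need a known estimate for the number of binary points in an affine subspace. Put

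$$
\gamma_1=\tfrac12,\qquad \gamma_b=(b+1)^{-1/(2b)}\quad\text{for even }b\ge2.
$$

For $I'\subset I$, we regard $\mathbb R^{I'}$ as a coordinate subspace of $\mathbb R^I$.

**Lemma 3.** *Let $b=1$, or let $b\ge2$ be even. Let $I$ be the disjoint union of possibly empty sets $I_1,\dots,I_b$, let $W$ be a subspace of $\mathbb R^I$, and put $d_a=|I_a|-\dim(W\cap\mathbb R^{I_a})$. Then a uniformly random point of $\{0,1\}^I$ lies in any given translate of $W$ with probability at most $\gamma_b^{\,d_1+\dots+d_b}$.*

*Proof.* For $b=1$ this is an observation of Odlyzko (1988): a point of the translate is determined by $\dim W$ suitably chosen coordinates.

For even $b$ we use Theorem 1.11 of Ferber et al. (2018), which sharpens an inequality of Halász (1977). It states the following. If vectors $u_i$ are partitioned into $b$ groups whose spans have dimensions $d_1,\dots,d_b$, and the $\varepsilon_i$ are independent uniform signs, then for every vector $u$,

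$$
\Pr\Big[\sum_i\varepsilon_iu_i=u\Big]\le\left(2^{-b}\binom b{b/2}\right)^{(d_1+\dots+d_b)/b}.
$$

Take $u_i$ to be the image of the $i$th unit vector in $\mathbb R^I/W$, and put a zero vector in each empty group. The $a$th group then spans a space of dimension $d_a$. The claim follows from $2^{-b}\binom b{b/2}\le(b+1)^{-1/2}$. ∎

The next theorem does not involve distances.

**Theorem 1.** *Let $g$ be a polynomial of degree at most two that is nonnegative on $\{0,1\}^T$. Let $G$ be a symmetric matrix in which $G_{ij}$, for $i\ne j$, is the coefficient of $z_iz_j$ in $g(z)$. Let $z$ be uniform on $\{0,1\}^T$.*

*(i) If $G$ has a block of order $R$, then $\Pr[g(z)=0]\le(3/4)^{R/2}$.*

*(ii) If $G$ has $b$ disjoint blocks of order $R$, with $b\ge2$ even, then $\Pr[g(z)=0]\le(b+1)^{-R/10}$.*

*Proof.* We prove both parts together, taking $b=1$ in (i). Let the blocks be $(I_a,J_a)$ for $1\le a\le b$, and put $I=\bigcup_aI_a$ and $J=\bigcup_aJ_a$. It is enough to prove the bound for each assignment of the variables outside $I\cup J$. After such an assignment, we can write

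$$
g(x,y)=\varphi(x)+\psi(y)+\langle x,My\rangle,\qquad x\in\{0,1\}^I,\quad y\in\{0,1\}^J,
$$

where $M=G_{IJ}$.

Let $x,y,y'$ be independent and uniform, and put $\alpha=\Pr[g(x,y)=0]$. As in the decoupling argument of Costello et al. (2006), the Cauchy–Schwarz inequality gives

$$
\alpha^2\le\Pr\big[g(x,y)=g(x,y')=0\big]. \tag{4}
$$

Now condition on the sum $w=y+y'$, and let $F=\{j\in J:w_j=1\}$. Given $w$, the coordinates of $y$ outside $F$ are fixed, while $x$ and the coordinates of $y$ in $F$ are independent and uniform. On this product set,

$$
g(x,y)+g(x,w-y)=\big[2\varphi(x)+\langle x,Mw\rangle\big]+\big[\psi(y)+\psi(w-y)\big]. \tag{5}
$$

Since $g\ge0$, the left side is nonnegative, and it vanishes exactly when the event in (4) occurs. The right side is a function of $x$ plus a function of $y$. Therefore, if (5) vanishes anywhere, its zero set is a product $X\times Y$, where $X$ and $Y$ are the sets of minimizers of the two brackets.

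Suppose that this is the case. Then $g=0$ on $X\times Y$, and for $x,\tilde x\in X$ and $y,\tilde y\in Y$ we have

$$
\langle x-\tilde x,M(y-\tilde y)\rangle=g(x,y)-g(\tilde x,y)-g(x,\tilde y)+g(\tilde x,\tilde y)=0.
$$

Let $W\subset\mathbb R^I$ be the span of $X-X$, and let $W'\subset\mathbb R^F$ be the span of $Y-Y$. Put $W_a=W\cap\mathbb R^{I_a}$ and $W'_a=W'\cap\mathbb R^{F\cap J_a}$. The last identity shows that $W_a$ is orthogonal to $G_{I_aJ_a}W'_a$. Since $G_{I_aJ_a}$ is nonsingular, $\dim W_a+\dim W_a'\le R$. Equivalently,

$$
\big(R-\dim W_a\big)+\big(|F\cap J_a|-\dim W'_a\big)\ge|F\cap J_a|. \tag{6}
$$

The sets $X$ and $Y$ lie in translates of $W$ and $W'$. Apply Lemma 3 to $x$ with the parts $I_a$, and to the free coordinates of $y$ with the parts $F\cap J_a$. Multiplying the two bounds and using (6), we find that the conditional probability of the event in (4) is at most $\gamma_b^{|F|}$. This bound also holds when (5) has no zero.

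Each of the $bR$ indices in $J$ belongs to $F$ independently with probability $1/2$. Averaging over $w$ therefore gives

$$
\alpha^2\le\Big(\frac{1+\gamma_b}2\Big)^{bR}.
$$

For $b=1$ this is (i). For even $b$, write $\gamma_b=e^{-u}$, where $u=\ln(b+1)/(2b)\le1/2$. Then

$$
\frac{1+e^{-u}}2=e^{-u/2}\cosh(u/2)\le e^{-u/2+u^2/8}\le e^{-2u/5}.
$$

Hence $\alpha^2\le(b+1)^{-R/5}$, which is (ii). ∎

We can now prove the main result. Its first part covers quadratic cuts of low rank as well. Linear cuts are the case $\rho=0$.

**Theorem 2.** *Consider any $n$ distinct locations in $\mathbb R^s$, with $0<r<2$ and $m=\min\{p,n-p\}\ge1$.*

*(i) Let $\theta\le c(x)$ be a valid cut, where $c$ is a polynomial of degree at most two whose Hessian has rank at most $\rho$. Then the fraction of $K$ on which the cut is tight is at most*

$$
2\sqrt m\,(s+1)^{-R/10},\qquad\text{where } R=\left\lfloor\frac{2m-(s+1)\rho}{3s+3}\right\rfloor.
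$$

*(ii) The least size $N$ of an exact cutting plane model satisfies (3). It also satisfies*

$$
N\ge\frac1{2\sqrt m}\Big(\frac43\Big)^{R'/2},\qquad\text{where } R'=\min\Big\{m,\Big\lfloor\frac n{s+3}\Big\rfloor\Big\}. \tag{7}
$$

*Proof.* Let $H$ be the Hessian of $c$. Take an integer $\ell$ with $1\le\ell\le m$, and disjoint index sets $T$ and $S$ with $|T|=2\ell$ and $|S|=p-\ell$. Fix $x_i=1$ on $S$ and $x_i=0$ outside $S\cup T$, and write $z$ for the variables in $T$. Let $K_{T,S}$ be the set of feasible points of this form. Then

$$
|K_{T,S}|=\binom{2\ell}\ell\ge\frac{4^\ell}{2\sqrt\ell}.
$$

For all sufficiently large $\mu$, the polynomial

$$
g(z)=c(x)-f(x)+\frac\mu2\Big(\sum_{i\in T}z_i-\ell\Big)^2
$$

is nonnegative on the whole cube $\{0,1\}^T$. It vanishes at every tight point of $K_{T,S}$, and its off-diagonal coefficients are those of $G=H-Q+\mu\mathbf 1\mathbf 1^\top$. Thus, for $z$ uniform on the cube,

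$$
\frac{|\{x\in K_{T,S}:c(x)=f(x)\}|}{|K_{T,S}|}\le2\sqrt m\,\Pr[g(z)=0]. \tag{8}
$$

To prove (i), we may assume that $R\ge1$. Take $\ell=m$, and let $b$ be the even member of $\{s,s+1\}$. Since $s+1+2b\le3s+3$, Lemma 2 provides $b$ disjoint blocks of order $R$ in $T$, whatever the choice of $T$. By Theorem 1(ii), the right side of (8) is at most $2\sqrt m\,(s+1)^{-R/10}$. Every point of $K$ lies in the same number of sets $K_{T,S}$, so averaging over $(T,S)$ proves (i).

The tight sets of an exact model cover $K$, so (i) with $\rho=0$ gives (3).

For (7), we may assume that $R'\ge1$. Lemma 2, with $H=0$, $\mu=0$ and $b=1$, gives a block $(I,J)$ of $Q$ of order $R'$. Take $\ell=R'$ and $T=I\cup J$, and fix any admissible $S$. The determinant of $(\mu\mathbf 1\mathbf 1^\top-Q)_{IJ}$ is a polynomial in $\mu$ that is nonzero at $\mu=0$, and hence nonzero for all large $\mu$. By (8) and Theorem 1(i), each valid linear cut is tight on at most a fraction $2\sqrt m\,(3/4)^{R'/2}$ of $K_{T,S}$. The tight sets cover $K_{T,S}$, and (7) follows. ∎

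When $m/s$ exceeds a sufficiently large absolute constant, the rounding and the factor $2\sqrt m$ in (3) can be absorbed. This gives $\log N=\Omega(m\log(s+1)/s)$.

We close this section by allowing more auxiliary variables. A *linearization* with $k$ continuous auxiliary variables and $L$ inequalities is an identity

$$
f(x)=c_0(x)+\max\big\{\langle d,w\rangle:\ w\in\mathbb R^k,\ Ax+Bw\le a\big\}\qquad\text{for all }x\in K, \tag{9}
$$

where $c_0$ is affine and the system has $L$ rows. Bounds on $w$ count among the rows. Formulations (1) and (2) have this form, and so does any exact model that splits $f$ into $k$ components with separate cuts for each. Let $L_k$ be the least possible value of $L$.

**Theorem 3.** *For $1\le k\le n$ we have $L_k\le k2^{\lceil n/k\rceil}$, and $L_k\ge kN^{1/(2k)}$ whenever $16^k\le N$. Consequently, for every $s\ge1$ and $\delta>0$ there are $\varepsilon>0$ and $n_0$ with the following property. Every instance with $n\ge n_0$ distinct locations in $\mathbb R^s$, $0<r<2$ and $m\ge\delta n$ satisfies*

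$$
k\,2^{\varepsilon n/k}\le L_k\le k\,2^{\lceil n/k\rceil}\qquad(1\le k\le\varepsilon n).
$$

*Proof.* For the upper bound, we aggregate Glover's inequalities. For binary $x$ we have $x_i(Qx)_i=\min\{(Qx)_i,U_ix_i\}$. Partition the indices into sets $P_1,\dots,P_k$ of size at most $\lceil n/k\rceil$, and impose

$$
w_j\le\sum_{i\in S}(Qx)_i+\sum_{i\in P_j\setminus S}U_ix_i\qquad(1\le j\le k,\ S\subset P_j).
$$

The largest feasible value of $w_j$ is $\sum_{i\in P_j}x_i(Qx)_i$. Hence the maximum of $\frac12\sum_jw_j$ is $f(x)$.

For the lower bound, we eliminate $w$ as in Benders decomposition. By linear programming duality, (9) expresses $f(x)$ as the minimum of $c_0(x)+\langle u,a-Ax\rangle$ over the vertices $u$ of $\{u\ge0:B^\top u=d\}$. This polyhedron does not depend on $x$, so its vertices give an exact cutting plane model. Counting bases, we obtain

$$
N\le\binom L{\operatorname{rank}B}\le\binom{L+k}k\le\Big(\frac{e(L+k)}k\Big)^k.
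$$

Thus $L/k\ge N^{1/k}/e-1$. This is at least $N^{1/(2k)}$ when $N^{1/k}\ge16$.

Finally, (7) gives $\varepsilon>0$ and $n_0$, depending only on $s$ and $\delta$, such that $N\ge16^{\varepsilon n}$ for $n\ge n_0$. The last assertion follows. ∎

In the setting of the last assertion, polynomially many inequalities suffice exactly when $k=\Omega(n/\log n)$, and $O(n)$ inequalities suffice exactly when $k=\Omega(n)$. In particular, among linearizations with $O(n)$ inequalities, formulation (1) has the optimal order of auxiliary variables on every instance.

## 3 Sharpness Results

We now construct instances that match the dependence on $s$ in Theorem 2. Their small models come from the familiar device of perturbing the diagonal with the identity $x_i^2=x_i$ (Hammer & Rubin, 1970).

**Theorem 4.** *Let $2\le t\le s$ and $n=\binom{s+1}t$. There are $n$ distinct locations in $\mathbb R^s$ such that, for every $0<r<2$ and every $p$,*

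$$
N\le(s+1)^{tn/(s+2-t)}.
$$

*Moreover, a single quadratic cut whose Hessian has rank at most $tn/(s+2-t)$ is tight on all of $K$. For fixed $t$ and $p=\lfloor n/2\rfloor$, these instances have $\log N=\Theta(n\log s/s)$ as $s\to\infty$.*

*Proof.* Index the locations by the $t$-element subsets $S$ of $\{0,\dots,s\}$, and let $v_S$ be the incidence vector of $S$ divided by $\sqrt2$. These points lie in an affine hyperplane of $\mathbb R^{s+1}$, which we identify with $\mathbb R^s$. Their distances are $q_{ST}=(t-|S\cap T|)^{r/2}$.

There is a constant $C>0$ such that $z^{r/2}=C\int_0^\infty(1-e^{-\tau z})\tau^{-1-r/2}\,d\tau$ for $z\ge0$. For an integer $0\le i\le t$, substitute $z=t-i$ and expand $e^{\tau i}=\sum_j\binom ij(e^\tau-1)^j$. This gives

$$
(t-i)^{r/2}=t^{r/2}-\sum_{j=1}^t\kappa_j\binom ij,\qquad
\kappa_j=C\int_0^\infty e^{-\tau t}(e^\tau-1)^j\tau^{-1-r/2}\,d\tau.
$$

Each $\kappa_j$ is positive, and it is finite because $r/2<j\le t$.

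For a set $U$, define the linear function $D_U(x)=\sum_{S\supset U}x_S$. Then

$$
\sum_{S,T}\binom{|S\cap T|}jx_Sx_T=\sum_{|U|=j}D_U(x)^2.
$$

When $j=t$ and $x\in K$, this sum is $\sum_Sx_S^2=p$. Therefore $f$ agrees on $K$ with the concave quadratic

$$
\tilde f(x)=\tfrac12t^{r/2}p^2-\tfrac12\kappa_tp-\tfrac12\sum_{j=1}^{t-1}\kappa_j\sum_{|U|=j}D_U(x)^2. \tag{10}
$$

The tangent planes of $\tilde f$ at the points of $K$ thus form an exact model. It remains to count the distinct ones.

For $|U|=j\le t-1$, the sum of $D_{U'}$ over the $(t-1)$-element sets $U'\supset U$ equals $(t-j)D_U$. Hence $\tilde f$ depends only on the linear functions $D_{U'}$ with $|U'|=t-1$, and the number of these is

$$
\binom{s+1}{t-1}=\frac{tn}{s+2-t}.
$$

This bounds the rank of the Hessian of $\tilde f$, so $\theta\le\tilde f(x)$ is the required quadratic cut. It also shows that the tangent plane at $y\in K$ is determined by the values $D_{U'}(y)$. Each of them is an integer between $0$ and $s+2-t\le s$. This proves the bound on $N$.

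For fixed $t\ge2$ we have $n/s\to\infty$, so the matching lower bound is (3). ∎

In particular, the rank threshold in Theorem 2(i) has the right order. For $t=2$ and $p=\lfloor n/2\rfloor$, an exact model made of quadratic cuts of rank at most $m/(s+1)$ still needs $\exp(\Omega(n\log s/s))$ cuts, whereas one cut of rank at most $2n/s$ suffices.

The same instances show how far the tangent cuts of $f$ can be from the best cuts. The algorithm of Spiers et al. (2022) adds one cut of (2) per iteration. It stops when no feasible point has a model value above the best objective value found so far.

**Proposition 2.** *In Theorem 4, let $t=2$, let $s$ be divisible by $4$, and let $p=n/2$. Then $N=2^{\Theta(\sqrt n\log n)}$, while every run of the tangent cut algorithm adds at least $2^{\,n-O(\sqrt n\log n)}$ cuts.*

*Proof.* Here $n=s(s+1)/2$, so the estimate for $N$ follows from Theorem 4.

For distinct $x,y\in K$, the strict conditional negative definiteness of $Q$ (Schoenberg, 1937) gives

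$$
h(x,y)-f(x)=-\tfrac12\langle Q(x-y),x-y\rangle>0.
$$

An optimal point therefore has a model value above the optimum until its own cut is added. So the algorithm needs one cut for each optimal point.

The points of $K$ are the graphs with $p$ edges on $s+1$ labelled vertices. By (10), the objective is a constant minus $\kappa_1/2$ times the sum of the squared degrees. Hence all $(s/2)$-regular graphs are optimal. By McKay and Wormald (1990), their number is

$$
\big(\sqrt2\,e^{1/4}+o(1)\big)\,2^{-n}\binom s{s/2}^{s+1}.
$$

For large $s$, this is at least $2^n(2s)^{-(s+1)/2}$. ∎

Theorem 1(ii) is also sharp up to the constant in its exponent. Split $2bR$ variables into $R$ groups $C_1,\dots,C_R$ of size $2b$, and take

$$
g(z)=\sum_{j=1}^R\Big(\sum_{i\in C_j}z_i-b\Big)^2.
$$

Choosing one row index and one column index from each group gives a block of order $R$, and this can be done $b$ times disjointly. The fraction of zeros is $\big(4^{-b}\binom{2b}b\big)^R\ge(4b)^{-R/2}$.

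The restriction $r<2$ in Theorem 2 cannot be dropped. For $r=2$ and $x,y\in K$, we have $h(x,y)-f(x)=\|\sum_i(x_i-y_i)v_i\|^2$. For the locations $v_i=i$ on a line, one tangent cut for each value of $\sum_i iy_i$ then gives an exact model, and so $N\le p(n-p)+1$.

Finally, the lower bound is already substantial at practical sizes. For any $2000$ distinct locations in the plane and $p=400$, inequality (7) gives

$$
N\ge\frac{(4/3)^{200}}{40}>10^{23}.
$$

Spiers et al. (2022) solved random instances of this size with about 32 cuts on average. No choice of linear cuts could replace their on-demand generation by a complete model of usable size.

## 4 Conclusions and future work

For distinct locations, $0<r<2$ and $m/s$ sufficiently large, we have shown that every exact cutting plane model of (PDSP) has $\exp(\Omega(m\log(s+1)/s))$ cuts, and that the order of this exponent is attained. In fixed dimension, with $m$ proportional to $n$, aggregating Glover's inequalities gives the optimal trade-off between inequalities and continuous auxiliary variables, up to the constant in the exponent.

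Three questions remain. First, the matching instances have $n$ polynomial in $s$. We do not know whether $\log N/m$ is bounded below by a positive absolute constant once $m$ is sufficiently large in terms of $s$. Second, our bounds require exact equality with $f$. Extending the argument to models with a prescribed error would need a version of Proposition 1 for singular values. Third, Theorem 3 does not cover integer auxiliary variables, to which the duality argument does not apply.
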